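# Which Scoring Rules Make Safe Shift Bribery Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift bribery is safe if it makes the briber's favourite win, and no partial compliance elects someone she likes less than the original winner. Karia, Mallick and Dey introduced this notion and showed that finding such a bribery is easy for approval-type rules and NP-hard for Borda. We study all pure scoring rules, with non-decreasing prices. The problem is in P if the rule uses two score values, and is otherwise NP-hard even with budget zero. An explicit condition divides scoring vectors into *tame* and *wild* ones. If a rule is wild for all large numbers of candidates, as the Formula One and Eurovision tables are, the problem is $\Sigma_2^p$-complete. If it is tame for all large numbers of candidates, the problem is in MA, and so is not $\Sigma_2^p$-hard unless the polynomial hierarchy collapses. For Borda it is NP-complete, although checking a given bribery is coNP-complete. For some tame rules, membership in NP is equivalent to Exact Matching being in coNP. For the checking problem we prove a P versus coNP-complete dichotomy over all pure scoring rules.

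## 1 Introduction

In shift bribery, a campaigner pays voters to move her favourite candidate $c$ upwards in their rankings [6]. Voters need not do all that they are asked. A campaign that is only partly followed may unseat the current winner without electing $c$, and hand the election to someone worse. Karia, Mallick and Dey [15] call a successful bribery *safe* if this cannot happen. They study the problems of finding a safe bribery and of checking a given one, and conclude that safety often costs little extra computation.

Their hardness results for finding a safe bribery are inherited from ordinary bribery, so they do not measure that cost. The problem has two quantifiers: the briber chooses the shifts, and the voters then choose how far to comply. Since checking is coNP-complete for Borda, one might expect finding to be $\Sigma_2^p$-complete. We show that it is in NP, whereas a bonus point for first place makes it $\Sigma_2^p$-complete.

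To see the source of the difference, consider a ballot $y\succ x\succ c$ under the vector $(3,1,0)$. Moving $c$ to the top takes one point from $x$ and two from $y$. Thus $x$ gains on $y$ by being overtaken, which cannot happen under Borda. We determine how much of this effect is needed to make the second quantifier matter.

### 1.1 Contribution

The *gaps* $d_1,\dots,d_p$ of a scoring vector are its non-zero consecutive differences, listed from the top. For example, $(6,4,3,3,0)$ has gaps $2,1,3$.

**Definition 1.** Gap $j$ is *weak* if $d_i>d_j$ for some $i<j$. A scoring vector is *wild* if one of the following holds, and *tame* otherwise.

- (W1) Some gap $j\ge5$ is weak.
- (W2) We have $p\ge4$, some $i\le3$ has $d_i>d_4$, and the other two of $d_1,d_2,d_3$ are unequal.

Throughout, $m$ is the number of candidates and prices are non-decreasing.

**Theorem 2.** *For every pure scoring rule, Safe Shift Bribery satisfies the following.*

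- *(a) If the rule has one gap for every $m$, the problem is in P.*
- *(b) Otherwise it is NP-hard, even with budget zero.*
- *(c) If the rule is tame for all large $m$, the problem is in MA. It is then in NP if gap 4 is absent or not weak for all large $m$, and also if Exact Matching is in coNP.*
- *(d) If the rule is wild for all large $m$, the problem is $\Sigma_2^p$-complete, even with budget zero.*

Every pure rule with boundedly many score values falls under (c) or (d). The only pure rules that do not are those that switch between tame and wild infinitely often. The reference to Exact Matching cannot be avoided (Theorem 20). With budget zero, ordinary shift bribery is trivial, since the briber takes every free shift. The hardness in (b) and (d) is therefore due to safety alone.

**Theorem 3.** *For a pure scoring rule, Shift Bribery Is Safe is in P if the rule has one gap for every $m$. It is also in P if, for all large $m$, the rule has exactly two gaps which in lowest terms satisfy $d_2=1$ or $d_2=d_1+1$. For every other pure scoring rule it is coNP-complete.*

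| Voting rule | Shift Bribery Is Safe | Safe Shift Bribery |
|---|---|---|
| $k$-approval, $k$-veto | P [15] | P [15] |
| $(2,1,\dots,1,0)$, $(3,1,0,\dots,0)$, $(3,2,0,\dots,0)$ | P | NP-complete |
| $(5,2,0,\dots,0)$, $(4,3,0,\dots,0)$ | coNP-complete | NP-complete |
| Borda | coNP-complete [15] | NP-complete (hardness in [15]) |
| $(10,7,4,1,0,\dots,0)$ | coNP-complete | NP-hard and in MA; in NP iff Exact Matching is in coNP |
| $(6,4,3,2,1,0,\dots,0)$, Formula One, Eurovision | coNP-complete | $\Sigma_2^p$-complete |

*Table 1: Instances of the classification. Formula One is $(25,18,15,12,10,8,6,4,2,1,0,\dots,0)$ and Eurovision is $(12,10,8,7,\dots,1,0,\dots,0)$.*

### 1.2 Related Work

The closest work is [15], whose results on shift bribery under scoring rules are marked in Table 1. Elkind et al. [6] introduce shift bribery, and Faliszewski et al. [7] give an approximation scheme for it under all scoring rules. Slinko and White [18] introduce safety for strategic voting, and Hazon and Elkind [12] and Ianovski et al. [14] study its complexity. Chen et al. study bribed voters who comply at random [4], and the two-level problem of protecting an election from bribery [5].

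Dichotomies over pure scoring rules are known for possible winners [3, 2] and for unpriced bribery and voter deletion [13]. These separate P from NP-complete. Fitzsimmons and Hemaspaandra [8] prove the first equivalences between voting problems and Exact Matching.

We borrow several tools. Scores are set using the circular blocks of Betzler and Dorn [3], who also exploit unequal score differences in their reductions. Lemma 17 uses an idea from the interdiction reductions of Grüne and Wulf [11]. Lemma 11 is a sunflower-type argument. The proof of Theorem 12 uses Tutte's degree gadget [20] and the encoding of several colours by one count [17, 8].

## 2 Preliminaries

An election has $m\ge2$ candidates and $n$ voters, each casting a linear order called a ballot. A *scoring rule* gives, in time polynomial in $m$, an integer vector $\alpha_1\ge\dots\ge\alpha_m=0$ with $\alpha_1>0$. A candidate receives $\alpha_i$ points from each ballot that ranks her $i$th. The highest total wins, and ties are broken by a fixed order.

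A rule is *pure* if each of its vectors arises from the preceding one by inserting an entry [3]. The set of score values of a pure rule only grows with $m$. If it stays bounded in size, the gaps are eventually constant.

### 2.1 Complexity Classes and Matching Problems

MA is the analogue of NP with a randomized verifier. It is contained in $\Pi_2^p$, so a $\Sigma_2^p$-hard problem in MA collapses the polynomial hierarchy (see [1]). Deciding whether $\exists X\,\forall Y\,\neg\varphi(X,Y)$ holds for a Boolean formula $\varphi$ is $\Sigma_2^p$-complete [19].

In *3-Dimensional Matching* (3DM) we are given classes $X_1,X_2,X_3$ of equal size $\tau$ and a set of triples in $X_1\times X_2\times X_3$. We ask for a perfect matching, that is, $\tau$ triples covering all elements. Both 3DM and Set Cover are NP-complete [9].

*Exact Matching* asks whether a graph with red and blue edges has a perfect matching with a given number of red edges [17]. It is in RP [16]. For general graphs it is not known to be in P (see [10]), nor, to our knowledge, in coNP.

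### 2.2 Problem Definition

The briber has a preference order with $c$ on top. Let $w\ne c$ be the winner before bribery. A candidate is *bad* if the briber prefers $w$ to her. A *bribery* is a vector $s\in\mathbb N_0^n$ that asks voter $i$ to shift $c$ up by $s_i$ positions. We compare vectors coordinatewise.

**Definition 4** ([15]). A bribery $s$ is *successful* if $c$ wins at $s$. It is *harmless* if no bad candidate wins at any $t\le s$. It is *safe* if it is both.

**Definition 5** ([15]). *Shift Bribery Is Safe* asks whether a given bribery is safe. In *Safe Shift Bribery* we are given price functions $\pi_i$ with $\pi_i(0)=0$ and a budget. We ask whether some safe $s$ has $\sum_i\pi_i(s_i)$ within the budget.

As is standard for shift bribery, we require each $\pi_i$ to be non-decreasing. The definition in [15] does not impose this, and our NP and MA bounds use it. The two problems are clearly in coNP and $\Sigma_2^p$, respectively.

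## 3 Results

The *holder* of a gap in a ballot is the candidate directly above it. When $c$ crosses gap $j$, she takes $d_j$ points from its holder. We call this a *step*, and say that the holder is *passed*. Other moves change no score. A voter's steps cross consecutive gaps $j,j-1,\dots$ and pass distinct candidates.

From now on $s_i$ counts steps, and is priced by the cheapest shift with that many steps. We write $\sigma_t(u)$ for the score of $u$ at $t$, plus a fraction in $[0,1)$ that encodes the tie-breaking order. The winner at $t$ is the unique maximizer of $\sigma_t$. Steps raise only $c$, which gives the following.

**Observation 6.** *Successful briberies are closed upwards. Harmless briberies and affordable briberies are closed downwards.*

For bounded $m$, both problems are in P [15, Theorems 11 and 12]. Indeed, safety depends only on how many voters with each ballot take each number of steps. There are polynomially many such tables, and each can be tested by enumeration and priced by minimum-cost flow. We may therefore ignore finitely many values of $m$.

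**Lemma 7.** *For every pure rule there is a constant $\Delta$ such that each of its vectors that fails (W1) has all gaps at most $\Delta$.*

*Proof.* The vectors with $p\le4$ have at most four different sets of values. If $p\ge5$ and gap $p$ is not weak, every gap is at most $d_p$. This is the smallest positive entry, which cannot increase with $m$. ∎

### 3.1 Algorithmic Results

We begin with one gap. This case is essentially the $k$-approval result of [15], and we include a short proof.

**Theorem 8.** *For rules with one gap, both problems are in P.*

*Proof.* If no candidate is bad, every bribery is harmless. Otherwise let $x$ be the bad candidate with the largest $\sigma_0$. If any bad candidate wins at $t$, then $x$ wins once the steps passing $x$ are cancelled.

For $u\notin\{c,x\}$, let $\nu(u)$ be the least number of passes that puts $u$ behind $x$. Then $x$ wins at some $t\le s$ exactly when $s$ passes each $u$ at least $\nu(u)$ times and
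$$\sigma_0(c)+d_1\sum_u\nu(u)<\sigma_0(x).$$
This solves the checking problem.

The inequality does not depend on $s$. If it fails, every bribery is harmless. If it holds, we try each $u$ as a candidate to be passed fewer than $\nu(u)$ times. We also try each total number of steps. Success then gives a lower bound on the number of passes of each candidate. We buy the cheapest steps that meet these bounds, and then the cheapest remaining steps that respect the upper bound. ∎

Call $s$ *minimal* if it is successful and no other $t\le s$ is. By Observation 6, it suffices to test the vectors $s-e_i$ with $s_i>0$, where $e_i$ is the $i$th unit vector. Say that $x$ *leads* at $t$ if she is ahead of every other candidate except possibly $c$. The problem *Lead* asks, given $s$ and $x$, whether $x$ leads at some $t\le s$.

**Lemma 9.** *If Lead is in coNP, then Safe Shift Bribery is in NP. If Lead is in RP, then Safe Shift Bribery is in MA.*

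*Proof.* By Observation 6, if an affordable safe bribery exists, then a minimal one exists. We guess it and verify its cost and minimality. Since $s$ is minimal, $c$ wins at no other $t\le s$, so the winner at such a $t$ is the leader. Hence $s$ is harmless exactly when all the Lead instances $(s-e_i,x)$, with $s_i>0$ and $x$ bad, are negative. We certify this, or test it with small one-sided error. ∎

We next reformulate Lead. Steps that do not pass $x$ can only help $x$ to lead. So we may assume that every voter takes all her steps in $s$, except that a voter who would pass $x$ may stop just before doing so. Let $E$ be the set of voters who pass $x$ in $s$, and let $t^0$ be the vector in which they all stop.

For $e\in E$, let $j(e)$ be the gap at which $e$ passes $x$. The *tail* of $e$ consists of the candidates that $e$ passes afterwards in $s$. For $u\notin\{c,x\}$, put
$$\phi_e(u)=\begin{cases}d_i-d_{j(e)}&\text{if $u$ is in the tail of $e$, at gap $i$,}\\-d_{j(e)}&\text{otherwise.}\end{cases}$$
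The Lead instance is positive exactly when some $I\subseteq E$ is *feasible*, meaning that
$$\sum_{e\in I}\phi_e(u)>\sigma_{t^0}(u)-\sigma_{t^0}(x)\qquad\text{for all }u\notin\{c,x\}.\tag{1}$$
Call $u$ a *driver* of $e$ if $\phi_e(u)>0$. A voter without a driver can be dropped from any feasible set. If $e$ has a driver, then gap $j(e)$ is weak.

**Theorem 10.** *For every scoring rule without weak gaps, and in particular for Borda, Safe Shift Bribery is in NP.*

*Proof.* No voter has a driver, so it suffices to test $I=\emptyset$. Thus Lead is in P, and Lemma 9 applies. ∎

For a tame vector, a voter with a driver has $j(e)\le4$, so her tail has at most three members. The next lemma shows that boundedly many drivers suffice.

**Lemma 11.** *Suppose the vector is tame and all gaps are at most $\Delta$. For every inclusion-minimal feasible set $I$, some set $D$ of at most $6\Delta+27$ candidates contains a driver of each $e\in I$.*

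*Proof.* Every member of $I$ has a driver. Choose a maximal $J\subseteq I$ whose members have pairwise disjoint sets of drivers, and let $D$ consist of all these drivers. By maximality, $D$ contains a driver of each $e\in I$. Since $|D|\le3|J|$, it remains to show that $|J|<2\Delta+10$.

Suppose not. Call a candidate *frequent* if she lies in more than half of the tails of $J$. There are at most five frequent candidates, and each drives at most one member of $J$. Deleting these members leaves a non-empty set $J'$.

If $u$ is frequent, then $\phi_e(u)\le0$ for all $e\in J'$. Any other $u$ has at most one positive term $\phi_e(u)$ with $e\in J'$, and that term is less than $\Delta$. She is also missing from at least $|J|/2-5\ge\Delta$ tails of $J'$, each of which contributes at most $-1$. So $\sum_{e\in J'}\phi_e(u)\le0$ for every $u$. Then $I\setminus J'$ is feasible, a contradiction. ∎

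**Theorem 12.** *For a pure rule that is tame for all large $m$, Safe Shift Bribery is in MA. It is in NP if gap 4 is absent or not weak for all large $m$, and also if Exact Matching is in coNP.*

*Proof.* We solve Lead. By Lemmas 7 and 11, we can try every set $D$ of bounded size and keep only the voters with a driver in $D$.

The *type* of such a voter $e$ records $j(e)$ and, for each gap in her tail, either the member of $D$ that holds it or the symbol $*$. There are boundedly many types, which we number $0,1,2,\dots$. We try every choice of the numbers $n_\xi$ of voters of each type $\xi$ in $I$.

These numbers determine the losses of $x$ and of the members of $D$, so we can check (1) on $D$. For each remaining candidate, (1) becomes a lower bound on the points she loses at positions marked $*$. We call this bound her demand.

***Case 1:** gap 4 is absent or not weak.* Tails have at most two members, so each voter has at most one $*$. Group the voters by the candidate at that position, with one more group for the voters without a $*$. For each candidate, list the vectors of type counts that are available in her group and meet her demand. The dimension is bounded, so dynamic programming over the groups decides whether one vector from each list can be chosen with sum $(n_\xi)$. Hence Lead is in P.

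***Case 2:** gap 4 is weak.* We first show that all positions marked $*$ have gaps of the same size $f$. This is clear if $d_1=d_2=d_3$. Otherwise, since (W2) fails, exactly one $i\le3$ has $d_i>d_4$, and the other two gaps have a common size $f\le d_4$. Then $f$ is the smallest of the first four gaps, so a driver must hold gap $i$. That gap is therefore never marked $*$.

Each voter has at most two positions marked $*$. View her as an edge between their holders, coloured by her type. Missing endpoints are supplied by two auxiliary vertices without demands. We must select $n_\xi$ edges of each colour $\xi$ so that every vertex $u$ has at least a prescribed degree $b(u)\ge0$.

We reject if some $b(u)$ exceeds $\deg(u)$. Otherwise we build the following graph.

- An edge $e=uv$ of colour $\xi$ gives two nodes $e_u,e_v$, joined by an edge of weight $(n+1)^\xi$.
- A vertex $u$ gives $\deg(u)-b(u)$ *slots*, each adjacent to all nodes $e_u$.
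- All slots form a clique. If their number is odd, we add one more node to the clique.

All other weights are zero. Regard $e$ as selected if $e_u$ is matched with $e_v$. An unselected edge occupies one slot at each endpoint, and the unused clique nodes can be matched with each other. So the required selection exists exactly when there is a perfect matching of weight $\sum_\xi n_\xi(n+1)^\xi$.

The weights are polynomially bounded. Colour the edges of weight zero blue. Replace each edge of weight $\omega>0$ by an alternating path with $\omega$ red and $\omega-1$ blue edges. This gives an equivalent instance of Exact Matching.

Thus Lead is a disjunction of polynomially many Exact Matching instances. It is in RP, and it is in coNP if Exact Matching is. Lemma 9 finishes the proof. ∎

A bribery that is given for checking need not be minimal, so $c$ herself may be what stops a bad candidate. This leads to a different boundary.

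**Theorem 13.** *For two fixed gaps that in lowest terms satisfy $d_2=1$ or $d_2=d_1+1$, Shift Bribery Is Safe is in P.*

*Proof.* Scale the gaps to be coprime, check that $s$ is successful, and fix a bad candidate $x$. Steps at gap 1 are last steps, so they can be cancelled at will. Steps of $s$ at gap 2 are first steps, so they can be added at will.

We may thus assume that $x$ is never passed at gap 1. We try each number $\ell_x$ of passes of $x$ at gap 2. This fixes her score, and each $u\notin\{c,x\}$ must now lose at least some integer number $\rho(u)\ge0$ of points. The total loss equals the gain of $c$. It therefore suffices to minimize the total loss and compare $c$ with $x$.

Fix $u$, and suppose that $s$ passes her $\omega$ times at gap 2. For $0\le\ell\le\omega$, let $g(\ell)$ be the least non-negative integer such that
$$h(\ell):=\ell d_2+g(\ell)d_1\ge\rho(u).$$
Let $\ell_u$ be the largest minimizer of $h$. The function $g$ is non-increasing. By adding and cancelling steps, we may therefore assume that $u$ is passed $\ell\ge\ell_u$ times at gap 2 and exactly $g(\ell)$ times at gap 1.

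For $\ell>\ell_u$ we have $h(\ell)\ge\rho(u)+1$.

- Let $d_2=1$. Then $g(\ell)<g(\ell-1)$ would imply $h(\ell)-1<\rho(u)$. So $g$ is constant from $\ell_u$ on. Put $\kappa_u=0$.
- Let $d_2=d_1+1$. Then $g(\ell)+1<g(\ell-1)$ would imply $h(\ell)-d_2+d_1<\rho(u)$. So, from $\ell_u$ on, $g$ falls by exactly one at a time until it reaches zero. Put $\kappa_u=\min\{g(\ell_u),\omega-\ell_u\}$.

In both cases, each of the first $\kappa_u$ passes beyond $\ell_u$ replaces a pass at gap 1 and adds $1$ to the loss. Each later pass adds $d_2$.

We now build a graph. Candidate $u$ gets $\ell_u$ *supply* nodes of cost $0$ and $\omega-\ell_u-\kappa_u$ supply nodes of cost $d_2$. She also gets $g(\ell_u)$ *demand* nodes, of which $\kappa_u$ are *exchangeable*. Candidate $x$ gets $\ell_x$ supply nodes of cost $0$.

A voter who passes $u\ne x$ at gap 1 in $s$ gets a *head* node, adjacent to the demand nodes of $u$. If she first passes $u'$ at gap 2, she also gets a *foot* node. It is adjacent to her head and to the supply and exchangeable nodes of $u'$.

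We seek a matching that covers all non-exchangeable demand nodes, and both nodes of every voter who has two. It pays for the supply nodes it covers, and pays $1$ for each exchangeable node not matched to a head. A cheapest such matching can be found in polynomial time by weighted matching.

Given a matching, let a voter cross gap 1 if her head is matched to a demand node. Suppose that $a$ exchangeable nodes of $u$ are not matched to heads, and that $b$ of her costly supply nodes are covered. Then $u$ is passed $g(\ell_u)-a$ times at gap 1. The feet force at most $\ell_u+a+b\le\omega$ passes of $u$ at gap 2, and we add steps to reach this number. We treat $x$ likewise. The loss of $u$ is $h(\ell_u)+a+bd_2\ge\rho(u)$.

Conversely, a solution in the above normal form gives a matching in which $u$ pays at most $h(\ell)-h(\ell_u)$. Match the voters who cross gap 1 to the nodes of the candidates they pass, using non-exchangeable demand nodes and cheap supply nodes first. So the least total loss is the least matching cost plus $\ell_xd_2$ plus the sum of the values $h(\ell_u)$. ∎

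### 3.2 Hardness Results

Each reduction uses a set of *named* candidates and takes $m$ larger than their number. We assign the names, so we may choose the tie-breaking order. We may also choose any set of bad candidates that excludes $c$ and the initial winner.

**Lemma 14** (after [3]). *Suppose we are given some ballots and, for each named candidate $u$, a level $\lambda(u)=\sum_jk_{u,j}d_j$ with integer coefficients in unary. In polynomial time we can add ballots so that, for some $\Lambda$, each named $u$ has score $\Lambda+\lambda(u)$ and every other candidate has score below $\Lambda$.*

*Proof.* The $m$ rotations of a ballot give all candidates the same score. Complete each given ballot to such a block. In a fresh block, exchanging the two candidates on either side of gap $j$ in one ballot transfers $d_j$ points between them. We may choose the two candidates freely.

Let $H=1+\max_u\sum_j|k_{u,j}|$. Transfer the positive amount $\lambda(u)+H\max_jd_j$ from one unnamed candidate to each named $u$. ∎

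We give all scores relative to $\Lambda$ and call them levels. Every reduction has a named candidate other than $c$ who has level $0$ and is never passed. So unnamed candidates never win.

A *chain* $\langle u_j,\dots,u_i\rangle$ at gaps $j,\dots,i$ is a voter who ranks $c$ directly below gap $j$ and has the listed holders. It is *complete* if it takes all the listed steps. In instances of Safe Shift Bribery, these steps are free. Longer shifts, and all shifts of the added voters, cost $1$. The budget is $0$.

**Theorem 15.** *For every scoring rule with at least two gaps for all large $m$, Safe Shift Bribery is NP-hard with budget zero.*

*Proof.* Take a Set Cover instance with universe $X$, non-empty sets $\mathcal S$ whose union is $X$, and bound $K\le|\mathcal S|$. Put $M=K+1$. The named candidates are $c$, $z$, the elements of $X$, and $y_S$ for $S\in\mathcal S$.

For each $S$ and each $x\in S$, add $M$ chains $\langle x,y_S\rangle$ at gaps $2,1$. For each $S$, add one *private* chain $\langle y_S\rangle$ at gap 1. Candidate $z$ and the elements start at level $0$. Choose the other levels so that completing all chains puts $c$ at $Kd_1$ and each $y_S$ at $-Md_1$.

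Ties favour $c$, then $X$, then the rest. Initially $c$ is at a negative level and each $y_S$ is at a positive level, so some $y_S$ wins. The bad candidates are the elements of $X$. We claim that a cover of size at most $K$ exists if and only if a free safe bribery exists.

$\Longrightarrow$: Complete all chains except the private chains of the cover. Then $c$ is at level at least $0$ and all others are at level at most $0$, so $c$ wins. Because of $z$, an element $x$ can win only if she is never passed. Take a set $S\ni x$ in the cover. Its private chain and the $M$ chains $\langle x,y_S\rangle$ then take no steps. So $y_S$ is at level at least $d_1$ and beats $x$.

$\Longleftarrow$: Let $s$ be free and safe. Candidate $c$ must reach level $0$, and each incomplete chain costs her at least $d_1$. So at most $K$ chains are incomplete. Consider the at most $K$ sets $S$ for which $y_S$ occurs in an incomplete chain. Suppose they miss an element $x$, and cancel all chains containing $x$.

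Now $x$ is at level $0$, as is every $y_S$ with $x\in S$. Every other $y_S$ is at level at most $(K-M)d_1<0$. Candidate $c$ is at level at most $Kd_1-M(d_1+d_2)<0$. So an element wins, a contradiction. ∎

This contrasts with the approximation scheme for ordinary shift bribery [7], and bears on the question about approximation in [15].

**Corollary 16.** *For these rules, unless P = NP, no polynomial-time algorithm estimates the least cost of a safe bribery (infinite if there is none) within any factor.*

For wild rules we use the problem *Blocking*. We are given a 3DM instance in which some triples are *removable*, and an integer $K$. We ask whether removing at most $K$ removable triples can destroy all perfect matchings.

**Lemma 17.** *Blocking is $\Sigma_2^p$-hard, even if every element lies in a non-removable triple.*

*Proof.* Given $\exists x_1,\dots,x_K\,\forall Y\,\neg\varphi$, introduce variables $\bar x_1,\dots,\bar x_K$ and consider
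$$\psi=\bigvee_i(x_i\wedge\bar x_i)\ \vee\ \Big(\varphi(x_1,\dots,x_K,Y)\wedge\bigwedge_i(x_i\vee\bar x_i)\Big).$$
Suppose we may force at most $K$ of the variables $x_i,\bar x_i$ to be false. If some pair is untouched, $\psi$ remains satisfiable. Otherwise exactly one variable of each pair is forced, and $\psi$ requires the other to be true. Then $\psi$ is satisfiable exactly when $\varphi$ is satisfiable under the resulting values of the $x_i$. So $\psi$ can be made unsatisfiable if and only if the given sentence is true.

Convert $\psi$ to 3-CNF with auxiliary variables, and apply the reduction to 3DM in [9, Theorem 3.2]. That reduction provides a triple for each variable with the following property. If we call a variable true when its triple is used, the perfect matchings induce exactly the satisfying assignments. Make the triples of the $x_i$ and $\bar x_i$ removable.

Finally, for each $i\in\{1,2,3\}$, add a triple $(p_1,p_2,p_3)$ of fresh elements. For each original $u\in X_i$, also add the triple obtained from it by replacing $p_i$ with $u$. All these triples are non-removable. The element $p_i$ lies in only one triple, which is therefore forced, so the other new triples are never used. ∎

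Fix positive weights $f_1,\dots,f_q$. A $q$-tuple puts *load* $f_i$ on its $i$th entry. Given demands $\rho$, an *exact cover* is a multiset of tuples whose total load on each $u$ is $\rho(u)$.

**Lemma 18.** *Let $q=3$, or let $q=2$ with unequal weights bounded by a constant. From an instance as in Lemma 17, we can construct in polynomial time a set $U$, a set of $q$-tuples with distinct entries in $U$, demands $\rho$, and an integer $k\ge1$, as follows.*

1. *Each demand is a bounded multiple of a weight, and $\sum_u\rho(u)=k\sum_if_i$.*
2. *Each removable triple corresponds to its own removable tuple. The non-removable tuples together put load at least $\rho(u)$ on each $u$.*
3. *No exact cover repeats a tuple. After any removals, an exact cover remains if and only if a perfect matching remains.*

*Proof.* For $q=3$, use the triples themselves, with $\rho(u)=f_i$ for $u\in X_i$ and $k=\tau$.

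For $q=2$, write $f_1:f_2=a:b$ in lowest terms, so that $a+b\ge3$. Replace each element of $X_3$ by $a+b-2$ clones. Each triple becomes a set $S$ of size $a+b$, which we split into $S'$ of size $a$ and $S''$ of size $b$. Add a new member $v_S$ to $U$, and a new member $h_{S,u}$ for each $u\in S''$. The tuples of $S$ are
$$(u,v_S)\ \text{ for }u\in S',\qquad (v_S,h_{S,u})\ \text{ and }\ (u,h_{S,u})\ \text{ for }u\in S''.$$
Each element $u$ has demand $f_1$, each $h_{S,u}$ has demand $f_2$, and each $v_S$ has demand $bf_1=af_2$. If $S$ is removable, we make one tuple $(u,v_S)$ removable. With $T$ triples, properties 1 and 2 hold for $k=a\tau+bT$.

In an exact cover, each element and each $h_{S,u}$ occurs exactly once, so no tuple repeats. Since $a$ and $b$ are coprime, $v_S$ either occurs $a$ times as a second entry or $b$ times as a first entry, and in no other way. In the first case all tuples $(u,v_S)$ are used. All tuples $(u,h_{S,u})$ are then needed too, so the tuples of $S$ cover every element of $S$. In the second case they cover no element of $S$. Hence exact covers correspond to perfect matchings, with the removable tuple of $S$ used exactly when $S$ is. ∎

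**Theorem 19.** *For every pure rule that is wild for all large $m$, Safe Shift Bribery is $\Sigma_2^p$-complete, even with budget zero and one bad candidate. Purity is not needed if (W1) holds for all large $m$.*

*Proof.* We reduce from Blocking. We first find a *window* of $q+2$ consecutive gaps. Its lowest gap $\beta$ must be smaller than another of its gaps $\gamma$, and its remaining gaps $f_1,\dots,f_q$ must satisfy the hypothesis of Lemma 18.

Under (W1), let $j$ be the first weak gap with $j\ge5$. If $j>5$, then gap $j-1$ is not weak, so $d_{j-1}>d_j$. Hence gaps $j-4,\dots,j$ form a window with $q=3$, and this also holds when $j=5$. If (W1) fails, then (W2) and Lemma 7 give a window with $q=2$. We fix $m$ beforehand, large enough for either construction of Lemma 18.

Let $\Gamma$ be the sum of the gaps in the window, and let $\theta$ be its topmost gap. Take one copy of each removable tuple and $K+k+1$ copies of each other tuple. For each copy, add a chain over the window in which $x$ holds $\beta$, $y$ holds $\gamma$, and the entries of the tuple hold $f_1,\dots,f_q$. The number $N$ of chains exceeds $K+k$. The levels are
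$$\lambda(z)=0,\quad\lambda(x)=k\beta,\quad\lambda(y)=k\gamma,\quad\lambda(u)=\rho(u)\ \ (u\in U),\quad\lambda(c)=K\theta-N\Gamma.$$
Ties favour $c$, then $x$, then the rest. Initially $y$ is ahead of both $x$ and $c$. Only $x$ is bad.

*Claim. For a free bribery $s$, candidate $x$ wins at some $t\le s$ if and only if the chains completed by $s$ contain an exact cover.*

An exact cover has $k$ tuples by property 1. Complete their chains and cancel all others. Then $x$, $y$, $z$ and all of $U$ are at level $0$, while $c$ is at $K\theta-(N-k)\Gamma<0$. So $x$ wins.

Conversely, suppose $x$ wins at $t$, and let $k'$ chains take at least one step. Each of them passes $x$, who is therefore at level $(k-k')\beta$. Comparison with $z$ gives $k'\le k$. Candidate $y$ is at level at least $(k-k')\gamma$, and $\gamma>\beta$, so $k'=k$. Thus $x$ is at level $0$. It follows that $y$ is passed in all $k$ chains and that each $u\in U$ loses at least $\rho(u)$. By property 1, the $k$ chains are complete and form an exact cover. This proves the claim.

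We now show that the Blocking instance is positive if and only if a free safe bribery exists.

$\Longrightarrow$: Omit the last step in the chains of the removed triples, and complete all other chains. Then $c$ is at level at least $0$. Both $x$ and $y$ are passed more than $k$ times, and all of $U$ is at level at most $0$ by property 2. So $c$ wins. By property 3 and the claim, the bribery is harmless.

$\Longleftarrow$: In a free safe bribery, $c$ reaches level $0$. Each incomplete chain costs her at least $\theta$, so at most $K$ chains are incomplete. Every non-removable tuple therefore keeps a complete chain. Remove the removable triples whose chains are incomplete. By the claim and property 3, no perfect matching remains. ∎

The last sentence of Theorem 19 covers the Borda rule with a bonus point for first place, $(m,m-2,m-3,\dots,0)$. Next we show that the use of Exact Matching in Theorem 12 is necessary.

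**Theorem 20.** *Let a pure rule be tame, with $p\ge4$ and $\max(d_1,d_2,d_3)>2d_4$, for all large $m$. Then Safe Shift Bribery is in NP if and only if Exact Matching is in coNP.*

*Proof.* One direction is Theorem 12. For the other, we reduce from the complement of Exact Matching. Let the graph have $2k$ vertices and $N$ edges, and ask for a perfect matching with $k_R$ red and $k_B=k-k_R$ blue edges. Excluding trivial instances, we assume that $N>k$, that no vertex is isolated, and that there are at least $k_R\ge0$ red and $k_B\ge0$ blue edges.

Choose $i\le3$ with $d_i>2d_4$. By tameness, the other two of the first three gaps have a common size $f$. For each edge, add a chain at gaps $4,\dots,1$. Candidate $x$ holds gap 4. Candidate $y_R$ or $y_B$ holds gap $i$, according to the colour of the edge. The two endpoints hold the other gaps. Each vertex has level $f$, and
$$\lambda(z)=0,\quad\lambda(x)=kd_4,\quad\lambda(y_R)=k_Rd_i,\quad\lambda(y_B)=k_Bd_i,\quad\lambda(c)=-N(d_1+d_2+d_3+d_4).$$
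Ties favour $c$, then $x$. Initially $y_R$ or $y_B$ is ahead of both. Only $x$ is bad. Exactly one free bribery is successful, namely the one that completes every chain.

If the required matching exists, completing only its chains makes $x$ win. Conversely, suppose $x$ wins when $k'$ chains take at least one step. As before, $k'\le k$ and $x$ is at level $(k-k')d_4$. The levels of $y_R$ and $y_B$ sum to at least $(k-k')d_i$. Since $d_i>2d_4$, this forces $k'=k$. The $k$ chains must then pass $y_R$ at least $k_R$ times, $y_B$ at least $k_B$ times, and every vertex. Their edges form the required matching. ∎

It remains to prove the hardness part of Theorem 3.

**Theorem 21.** *Shift Bribery Is Safe is coNP-hard if, for all large $m$, the rule has at least three gaps. It is also coNP-hard for two fixed gaps that in lowest terms satisfy $d_2\ne1$ and $d_2\ne d_1+1$.*

*Proof.* We reduce from the complement of 3DM. We assume that there are more than $\tau$ triples and that every element lies in one. In both constructions, the given bribery completes every chain and shifts nothing else. The only bad candidate $x$ has level $0$, is never passed, and wins all ties. Some other candidate starts at a positive level, and $c$ starts at a negative one.

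***Three or more gaps.*** For each triple $(u_1,u_2,u_3)$, add the chain $\langle u_3,u_2,u_1\rangle$ at gaps $3,2,1$. Elements of $X_i$ have level $d_i$, and $c$ has level $-\tau(d_1+d_2+d_3)$. The bribery is successful.

Candidate $x$ wins exactly when every element is passed and $c$ stays at level at most $0$, that is, when every element is passed exactly once. The $\tau$ chains that pass $X_1$ are then complete and form a perfect matching. Conversely, completing only the chains of a perfect matching makes $x$ win.

***Two gaps.*** Scale the gaps to be coprime. Since $d_2\ge2$, there are positive integers $a$ and $b<d_2$ with $ad_2-bd_1=1$. Since $d_2\ne d_1+1$, we have $a+b\ge3$. By cloning a class, turn the 3DM instance into one with $a+b$ classes. Call the elements of the first $a$ classes *upper* and the others *lower*. Let $\deg(u)$ be the number of sets containing $u$.

For each set $S$, add a candidate $v_S$. At gaps $2,1$, add the chain $\langle v_S,u\rangle$ for each upper $u\in S$, and the chain $\langle u,v_S\rangle$ for each lower $u\in S$. The levels are $bd_1$ for $v_S$, $d_1$ for an upper element, and $(\deg(u)-1)d_2$ for a lower element $u$. The level of $c$ is $-\tau$ minus the sum of all these levels. Lemma 14 applies because $1=ad_2-bd_1$.

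The *excess* of an element or of a candidate $v_S$ is her loss minus her initial level. Candidate $x$ wins exactly when all excesses are non-negative and sum to at most $\tau$. Completing all chains makes all excesses non-negative and gives each of the $b\tau$ lower elements excess $d_2\ge2$. So the bribery is successful. We show that a perfect matching exists if and only if $x$ can win.

$\Longrightarrow$: For $S$ in the matching, complete the chains $\langle v_S,u\rangle$. For every other $S$, complete the chains $\langle u,v_S\rangle$. Cancel the remaining chains. Then $v_S$ has excess $1$ for each $S$ in the matching, and all other excesses are $0$.

$\Longleftarrow$: Suppose $x$ wins. Call $S$ *active* if $v_S$ is passed at gap 2. If this happens $a'\ge1$ times, and $v_S$ is passed $b'\le b$ times at gap 1, her excess is $a'd_2-(b-b')d_1$. This is non-zero, because the gaps are coprime and $b-b'<d_2$. So each active set contributes at least $1$ to the total excess.

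Every upper element is passed, and hence lies in an active set. Covering one class takes $\tau$ sets. So exactly $\tau$ sets are active, and every lower element has excess $0$.

If $S$ is inactive, then $v_S$ must be passed in all $b$ chains $\langle u,v_S\rangle$. A lower element lying only in inactive sets would thus be passed $\deg(u)$ times and have excess $d_2>0$. So the $\tau$ active sets cover all elements and form a perfect matching. ∎

Theorem 2 follows from Theorems 8, 12, 15 and 19. Theorem 3 follows from Theorems 8, 13 and 21.

## 4 Conclusion

The computational cost of safety in shift bribery depends on the order of the gaps in the scoring vector. For Borda, minimal briberies can be checked efficiently, so the second quantifier disappears. A single weak gap below the fourth, present for all large $m$, makes the problem $\Sigma_2^p$-complete. At the boundary between these behaviours lie rules for which membership in NP is equivalent to an open question about Exact Matching.

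Three questions remain. Is the problem unconditionally in NP for the tame rules with a weak fourth gap that Theorem 20 does not cover? What is the classification when every unit shift has the same price? Is there a similar classification when the briber may rewrite whole ballots?
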